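# Simplifying the Analysis of Pure Square Euclidean Distance via Averaging over Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is useful for classification when its similarity matrix reflects the classes. The Pure Square Euclidean Distance (PSED) of Wang et al. (2025) measures this agreement after subtracting the part due to chance. Its theory consists of a closed form and a generalization bound, the latter derived from a general Orlicz norm concentration theorem. We give short proofs from the definitions. The estimation error of PSED is a multiple of an average of sums of independent bounded variables, so independence and convexity suffice to control it. The generalization bound is false as printed. We make three corrections, prove that each is necessary, and establish the corrected theorem with smaller constants and higher confidence.

## 1. Introduction

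Learned representations are often judged by comparing their similarity matrix $\mathbf K$ with the class adjacency matrix $\boldsymbol Y\boldsymbol Y^T$. Some agreement between the two arises even when the labels are shuffled. Wang et al. (2025) remove this random consistency by subtracting the mean distance over all label permutations, and call the result PSED.

Their Theorem 3.2 evaluates the permutation mean. Their Theorem 5.2, which we regard as the main theorem, builds on it to bound the gap between the empirical and expected loss of a fully connected network. Its proof combines a sample replacement estimate, a cited Lipschitz lemma for the kernel, rules for Orlicz norms, and a concentration theorem of Escande (2024).

These tools can be avoided because PSED is a sum over pairs of samples, and disjoint pairs contribute independent terms. The contributions are as follows:

- One inequality, proved from independence and convexity, controls both the tail probability and the conditional expectation in the generalization bound. No concentration theorem, martingale or entropy argument is used, and the closed form is also proved from scratch.
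- The corrected bound is obtained in a stronger form. The term $4\sqrt p$ for the exceptional event becomes $2\sqrt{p/n}$, the term linear in $\log(1/\delta)$ disappears, and the confidence rises from $1-2(p+\delta)$ to $1-2\delta$.
- Counterexamples show that the printed bound cannot be proved. It omits a factor $n$, omits the last layer, and uses the radius of the inputs where that of the representations is needed.

The Appendix contains the proofs.

## 2. Related Work

Two lines of work are relevant: permutation means and concentration of pairwise statistics.

### 2.1. Permutation Means

The closed form is a case of the mean of the statistic of Mantel (1967), which also underlies the adjusted Rand index (Hubert & Arabie, 1985). Wang et al. (2025) derive it by enumerating subsets class by class. We use the known fact that a permutation-invariant matrix is constant on its diagonal and constant off it (see Barvinok & Stephen, 2001). This is much shorter than the enumeration. However, the classical proof by linearity of expectation is about as short, and we claim no novelty for this step.

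### 2.2. Learnability

The only earlier argument for the PSED bound that we know is the original one. The theorem of Escande (2024) that it invokes builds on an inequality that Maurer & Pontil (2021) prove by the entropy method. Bounds for the related kernel alignment (Cortes et al., 2012) invoke McDiarmid's inequality, whose usual proof requires a martingale.

Averaging over disjoint pairs is an idea of Hoeffding (1963), extended to dependency graphs by Janson (2004). The closest work to ours is Ke (2026), who treats pairwise sums on arbitrary graphs through edge colorings and Vizing's theorem. We specialize this method to the two graphs that occur in PSED. The classical round-robin coloring then replaces Vizing's theorem, and the loss itself supplies the averaging weights. The passage from an exponential moment to a conditional mean is a standard case of the transportation lemma (Boucheron et al., 2013, Chapter 4). These ideas are not ours, and we prove the cases that we use.

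## 3. Definition and Analytic Solution

Fix labels $y_1,\dots,y_n$, where $n\ge2$, with one-hot matrix $\boldsymbol Y$ and class sizes $m_1,\dots,m_k$. Write

$$
m=\max_r m_r,\qquad C=\sum_{r=1}^k\frac{m_r(m_r-1)}{n(n-1)}\in[0,1].
$$

The number $C$ is the coefficient $\sum_r|\mathbf i_2^{m_r}|/|\mathbf i_2^n|$ of Wang et al. (2025).

**Definition 3.1** (Wang et al., 2025). Let $\boldsymbol Y'$ result from a uniformly random permutation of the rows of $\boldsymbol Y$. Then

$$
d_{PSED}(\mathbf K)=\|\mathbf K-\boldsymbol Y\boldsymbol Y^T\|_F^2-\mathbb E\|\mathbf K-\boldsymbol Y'\boldsymbol Y'^T\|_F^2 .
$$

**Theorem 3.2** (Wang et al., 2025). *Every real $n\times n$ matrix $\mathbf K$ satisfies*

$$
\mathbb E\|\mathbf K-\boldsymbol Y'\boldsymbol Y'^T\|_F^2=\|\mathbf K\|_F^2+\sum_r m_r^2-2\Big(\sum_i\mathbf K_{ii}+C\sum_{i\ne j}\mathbf K_{ij}\Big). \tag{1}
$$

## 4. Properties Analysis

Two structural facts drive the analysis. A *matching* is a possibly empty set of disjoint pairs from $\{1,\dots,n\}$, so it has at most $n/2$ members.

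**Property 1. (Pair form)** For symmetric $\mathbf K$,

$$
d_{PSED}(\mathbf K)=4\Big(C\sum_{i<j}\mathbf K_{ij}-\sum_{i<j,\;y_i=y_j}\mathbf K_{ij}\Big). \tag{2}
$$

**Property 2. (Matching decomposition)** The set of all pairs can be partitioned into $n$ matchings. The set of same-class pairs can be partitioned into $m$ matchings.

Thus PSED is a signed combination of sums over matchings, with total weight $4(Cn+m)$. This weight accounts for the way the class sizes enter the generalization bound.

## 5. Learnability of $d_{PSED}$ Loss

Let $\boldsymbol X=(X_1,\dots,X_n)$ have independent components in $\mathcal X$. Their laws may differ, which covers an i.i.d. labeled sample conditioned on its labels. For a measurable representation $h$ and a bounded symmetric measurable kernel, put

$$
\hat{\mathbf K}_{ij}=\mathbf{Ker}(h(X_i),h(X_j)),\qquad \mathbf K=\mathbb E\hat{\mathbf K},\qquad \Delta=d_{PSED}(\hat{\mathbf K})-d_{PSED}(\mathbf K).
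$$

As in the original proof, the labels and $h$ stay fixed while the sample varies. Neither that argument nor ours covers a network fitted to the same sample.

### 5.1. Matching-based Concentration Inequality

**Theorem 5.1.** *Suppose the entries of $\hat{\mathbf K}$ lie in a fixed interval of length $\omega$, and let $s=4(Cn+m)\,\omega\sqrt n$. Every event $\mathcal E$ of positive probability satisfies*

$$
\big|\mathbb E[\Delta\mid\mathcal E]\big|\le s\sqrt{\log\frac1{\mathbb P(\mathcal E)}}. \tag{3}
$$

For a likely event, (3) says that conditioning barely moves the mean. For the event that $\Delta$ is large, it says that the event is unlikely. The generalization bound needs exactly these two conclusions.

### 5.2. Network Structure

Let $\mathcal X\subset\mathbb R^d$ be bounded, with diameter $D$, and let

$$
h(x)=\sigma_L(\boldsymbol W_L\,\sigma_{L-1}(\cdots\sigma_1(\boldsymbol W_1x))),
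$$

where $\boldsymbol W_l\in\mathbb R^{d_l\times d_{l-1}}$, $d_0=d$, and $\sigma_l:\mathbb R^{d_l}\to\mathbb R^{d_l}$ is $\rho_l$-Lipschitz. The numbers $D$ and $\rho_l$ may refer to any $\ell_q$ norm. Their Euclidean counterparts are then at most $\sqrt d\,D$ and $\sqrt{d_l}\,\rho_l$.

Orlicz norms serve only to express the result in its original form. Recall that $\|Z\|_{\psi_L}=\inf\{c>0:\mathbb E\exp(|Z/c|^L)\le2\}$. For a vector, or a matrix read as a vector, one takes the supremum over its projections on unit vectors. A deterministic quantity has $\psi_L$ norm equal to its Euclidean length divided by $(\log2)^{1/L}<1$. Hence $\|D\|_{\psi_L}\ge D$, and $\|\boldsymbol W_l\|_{\psi_L}$ is at least the operator norm of $\boldsymbol W_l$.

Multiplying the Lipschitz constants of the layers gives

$$
\|h(x)-h(x')\|_2\le\Lambda:=\sqrt d\,\|D\|_{\psi_L}\prod_{l=1}^L\rho_l\sqrt{d_l}\,\|\boldsymbol W_l\|_{\psi_L}.
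$$

The same distance is also at most $M:=2\sup_{x\in\mathcal X}\|h(x)\|_2$. Since $e^{-u}\ge1-u$, the RBF kernel with parameter $\gamma>0$ satisfies

$$
1-\gamma M\Lambda\le\exp\big(-\gamma\|h(x)-h(x')\|_2^2\big)\le1. \tag{4}
$$

### 5.3. Generalization Bound for $d_{PSED}$ Loss

For $\delta\in(0,1)$ and a measurable set $\mathscr B\subseteq\mathcal X^n$, write $t=\log(1/\delta)$, $p=\mathbb P(\boldsymbol X\notin\mathscr B)$, and

$$
\beta=\big(2+4C(n-1)+4m\big)\,2\gamma M\Lambda,\qquad
R=\beta\left(4\sqrt p+e\Big(2\sqrt{\tfrac tn}+\tfrac tn\Big)\right).
$$

Here $\beta$ is the corrected form of the constant that Wang et al. (2025) denote by $\|b\|_{\psi_1}$.

**Theorem 5.2** (corrected and strengthened). *Take the network above and the RBF kernel, and let $p\le3/4$. With probability at least $1-2\delta$, any two of the quantities*

$$
d_{PSED}(\hat{\mathbf K}),\qquad d_{PSED}(\mathbf K),\qquad \mathbb E\big[d_{PSED}(\hat{\mathbf K})\mid\boldsymbol X\in\mathscr B\big]
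$$

*differ by at most*

$$
\beta\sqrt n\,\big(2\sqrt p+\sqrt t\big)\le nR. \tag{5}
$$

*Conditionally on $\boldsymbol X\in\mathscr B$, the same holds with probability at least $1-2\delta-p$.*

The original statement leaves open whether the conditioning on $\mathscr B$ applies to the mean or to the probability. Theorem 5.2 covers both readings, each with at least the original confidence $1-2(p+\delta)$. (We read the $\rho$ in the printed confidence as $p$.)

### 5.4. Necessity of the Corrections

The printed theorem differs from the bound $nR$ by the changes (a), (b) and (c) below. Item (d) concerns the interpretation of the weights.

**Proposition 5.3.** *Even for $\mathscr B=\mathcal X^n$, the assertion $\mathbb P(|\Delta|\le nR)\ge1-2\delta$ becomes false after any one of the following changes:*

*(a) $nR$ is replaced by $R$;*

*(b) the product in $\Lambda$ stops at $L-1$;*

*(c) $M$ is replaced by $2\sup_{x\in\mathcal X}\|x\|_2$;*

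*(d) the weights are random and independent of the sample, and their Orlicz norms are taken over their own law.*

*The printed statement, which combines (a), (b) and (c), is also false.*

Random weights independent of the sample should therefore be handled by applying Theorem 5.2 conditionally on their values. The example for (a) also shows that the order $n^{3/2}$ in (5) is attained.

## 6. Conclusion

This paper derives the generalization bound for PSED by splitting the loss into matchings and applying convexity. The network enters only through the range of the kernel. The result implies the original bound once three necessary corrections are made, and its worst-case order in the sample size is optimal.

# Appendix

## 7. Proof

### 7.1. Proof of Theorem 3.2

The zero-one matrix $A'=\boldsymbol Y'\boldsymbol Y'^T$ has unit diagonal and exactly $\sum_rm_r^2$ ones, so

$$
\|\mathbf K-A'\|_F^2=\|\mathbf K\|_F^2+\sum_rm_r^2-2\sum_{i,j}\mathbf K_{ij}A'_{ij}. \tag{6}
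$$

The law of $A'$ is invariant under relabeling the samples, so the $n(n-1)$ off-diagonal entries of $\mathbb EA'$ are equal. Their sum is $\sum_rm_r^2-n$, so each equals $C$. Taking expectations in (6) gives (1). □

### 7.2. Proof of Properties 1 and 2

For Property 1, put $A'=\boldsymbol Y\boldsymbol Y^T$ in (6) and subtract (1). The diagonal cancels, and each unordered pair occurs twice.

For Property 2, group the pairs $\{i,j\}$ by the residue of $i+j$ modulo $n$. Within a group, one endpoint determines the other, so each group is a matching. For same-class pairs, number the members of class $r$ by $1,\dots,m_r$ and group by the sum modulo $m$. Since $m_r\le m$ and the classes are disjoint, these groups are also matchings. □

### 7.3. Proof of Theorem 5.1

If $\omega=0$ then $\Delta=0$, so assume $\omega>0$. The variables $Z_{ij}=\hat{\mathbf K}_{ij}-\mathbf K_{ij}$ have mean zero and lie in $[-\omega,\omega]$. Let $\lambda\in\mathbb R$.

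**Step 1: One matching.** On $[-\omega,\omega]$, convexity gives $e^{\lambda z}\le\cosh(\lambda\omega)+(z/\omega)\sinh(\lambda\omega)$. Therefore

$$
\mathbb Ee^{\lambda Z_{ij}}\le\cosh(\lambda\omega)\le e^{\lambda^2\omega^2/2},
$$

where the last inequality follows by comparing power series. The sum $S$ of the $Z_{ij}$ over a matching has at most $n/2$ terms. They are independent because they involve disjoint samples. Hence $\mathbb Ee^{\pm\lambda S}\le e^{n\lambda^2\omega^2/4}$.

**Step 2: Average over matchings.** By Properties 1 and 2, there are matching sums $S_1,\dots,S_n$ and $T_1,\dots,T_m$ with

$$
\frac{\Delta}{4(Cn+m)}=\sum_{a=1}^n\frac{C}{Cn+m}\,S_a+\sum_{b=1}^m\frac1{Cn+m}\,(-T_b).
$$

The weights are nonnegative and sum to one. By convexity of the exponential, the left side obeys the bound of Step 1. Rescaling $\lambda$ gives $\mathbb Ee^{\lambda\Delta}\le e^{\lambda^2s^2/4}$.

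**Step 3: Average over the event.** Let $\mu=\mathbb E[\Delta\mid\mathcal E]$. By Jensen's inequality,

$$
\mathbb P(\mathcal E)\,e^{\lambda\mu}\le\mathbb E\big[e^{\lambda\Delta}\mathbf 1_{\mathcal E}\big]\le e^{\lambda^2s^2/4}.
$$

The choice $\lambda=2\mu/s^2$ yields $\mathbb P(\mathcal E)\le e^{-\mu^2/s^2}$, which is (3). □

### 7.4. Proof of Theorem 5.2

By (4), Theorem 5.1 applies with $\omega=\gamma M\Lambda$. Since $C\le1$, we have $s\le\beta\sqrt n$.

If either of the events $\{\Delta>s\sqrt t\}$ and $\{\Delta<-s\sqrt t\}$ has positive probability, the conditional mean of $\Delta$ on it exceeds $s\sqrt t$ in absolute value. By (3), its probability is then at most $e^{-t}=\delta$. Thus $|\Delta|\le s\sqrt t$ with probability at least $1-2\delta$.

Next apply (3) to $\{\boldsymbol X\in\mathscr B\}$. As $\log\frac1{1-p}\le\frac p{1-p}\le4p$,

$$
\big|\mathbb E[\Delta\mid\boldsymbol X\in\mathscr B]\big|\le2s\sqrt p .
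$$

The triangle inequality bounds all three differences by $s(2\sqrt p+\sqrt t)$, and termwise comparison with $nR$ gives (5). Finally, any event $\mathcal G$ satisfies $\mathbb P(\mathcal G\mid\boldsymbol X\in\mathscr B)\ge\mathbb P(\mathcal G)-p$, which proves the conditional statement. □

### 7.5. Proof of Proposition 5.3

Take $\gamma=1$ and two ReLU layers of width one on $\mathcal X=\{0,u\}$, with $u,w_1,w_2>0$ and $uw_1w_2=1$. Then $h(0)=0$, $h(u)=1$ and $M=2$. With $\kappa=1-e^{-1}$,

$$
\hat{\mathbf K}_{ij}=1-\kappa\,\mathbf 1\{X_i\ne X_j\}.
$$

Let there be two classes of size $m\ge2$, so that $n=2m$ and $C=(m-1)/(2m-1)$. Inputs in the first class equal $0$, and those in the second are uniform on $\{0,u\}$. The number $N$ of inputs equal to $u$ is $\mathrm{Binomial}(m,1/2)$.

There are $N(2m-N)$ pairs with unequal inputs, of which $N(m-N)$ lie within a class. Constant matrices have PSED zero, so (2) gives

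$$
d_{PSED}(\hat{\mathbf K})=4\kappa\big(N(m-N)-CN(2m-N)\big)=-\frac{4\kappa m}{2m-1}N(N-1).
$$

By linearity of (2), its mean is $d_{PSED}(\mathbf K)$. Writing $G=(2N-m)/\sqrt m$, we obtain

$$
\begin{aligned}
\Delta&=-\frac{4\kappa m}{2m-1}\Big(N(N-1)-\frac{m(m-1)}4\Big)\\
&=-\frac{4\kappa m}{2m-1}\Big(\frac{(m-1)\sqrt m}{2}\,G+\frac m4(G^2-1)\Big).
\end{aligned}\tag{7}
$$

By the central limit theorem, $\Delta/m^{3/2}$ converges in law to $\mathcal N(0,\kappa^2)$. In cases (a)–(c), fix $\delta=1/4$.

**(a)** Set $u=w_1=w_2=1$. Then $\beta=O(m)$ and $R=O(\sqrt m)$, so $\mathbb P(|\Delta|\le R)\to0$. These orders persist if (b) and (c) are also imposed, which refutes the printed statement.

**(b)** Fix $m=2$. Then $N(N-1)\in\{0,2\}$, and (7) gives $|\Delta|\ge4\kappa/3$ for every outcome. With $(u,w_1,w_2)=(1,\varepsilon,1/\varepsilon)$, the bound that omits $w_2$ tends to zero as $\varepsilon\to0$.

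**(c)** Keep $m=2$ and take $(u,w_1,w_2)=(\varepsilon,1/\varepsilon,1)$. Now $\Lambda$ is constant and $2\sup_x|x|=2\varepsilon$. The bound again tends to zero while $|\Delta|\ge4\kappa/3$.

**(d)** Set $u=1$ and $w_1=w_2=\xi$, where $\xi$ is $\mathrm{Bernoulli}(\eta)$ and independent of the sample. Keep the valid bound $M=2$, and put $\delta=\eta/8$. Since $\|\xi\|_{\psi_2}^2=1/\log(1+1/\eta)$, there is an absolute constant $c$ such that

$$
\lim_{m\to\infty}\frac{nR}{m^{3/2}}=\frac{c\sqrt{\log(8/\eta)}}{\log(1+1/\eta)}.
$$

This limit tends to zero with $\eta$. On $\{\xi=1\}$ the error is still given by (7). For small $\eta$ and then large $m$, we therefore have $\mathbb P(|\Delta|>nR)>\eta/2>2\delta$. □

**Remark.** The printed statement also fails for identically distributed inputs. Use the network in (b), labels $(1,1,2)$, and three uniform inputs. Then $\Delta=\frac43(\hat{\mathbf K}_{13}+\hat{\mathbf K}_{23}-2\hat{\mathbf K}_{12})$, so $|\Delta|\ge4\kappa/3$ with probability $3/4$. The printed bound at $\delta=1/4$ tends to zero with $\varepsilon$.
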